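\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FP}{\Pi^{\mathrm{FP}}}
\newcommand{\SP}{\Pi^{\mathrm{SP}}}
\newcommand{\uq}{\underline q}

\begin{document}

\title{A Sharp Logarithmic Revenue Reversal in Two-Bidder Auctions with Endogenous Information about Rivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far expensive information acquisition can raise first-price revenue above second-price revenue in the Gaussian auction of \citet{Tian2026}. Two bidders have independent uniform types and values $\tau_i+b\tau_j$, where $0\le b<1$. Each may pay $kx^2/2$ to observe, with probability $x$, the rival's type with Gaussian noise of standard deviation $\sigma$. We prove that a symmetric first-price equilibrium in behavioral strategies exists for all $k,\sigma>0$. As $k\to\infty$ and $\sigma\to0$ at any relative speed, every symmetric first-price equilibrium raises more than the efficient second-price equilibrium by
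\[
\left(\frac{(1+b)^3(1-b)^2}{320}+o(1)\right)\frac{\log\min\{k,1/\sigma\}}{k}.
\]
Allocative losses and information expenditures are of exact order $1/k$, so the seller's gain is an unbounded multiple of both. The largest gain over all $\sigma$ is of exact order $(\log k)/k$. These laws extend, with explicit constants, to private values with any continuous positive density on $[0,1]$. With uniform types, sufficiently noisy signals, and large $k$, the revenue ranking is the opposite.

\medskip\noindent
\textbf{JEL Classification:} D44, D82, D83, C72.

\noindent
\textbf{Keywords:} first-price auction, endogenous information, interdependent values, revenue ranking, equilibrium existence, allocative efficiency.
\end{abstract}

\section{Introduction}

The classical comparison of auction formats takes information as given. With symmetric independent types, first-price (FP) and second-price (SP) auctions raise the same revenue \citep{Myerson1981}; with affiliated types, SP raises weakly more \citep{MilgromWeber1982}. Yet the formats give bidders different reasons to learn about each other. Knowledge of a rival tells an FP bidder how little he can afford to bid, and may be worthless to an SP bidder. When such knowledge is expensive, little of it is bought. One might then expect revenue to move by no more than the probability that someone is informed. We show that this expectation is wrong.

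\citet[Section~7.1]{Tian2026} gives two results on this margin. The first is a revenue reversal for one pair of equilibria, with a common value and free information. The second concerns costly Gaussian signals and strictly single-crossing values: no symmetric pure-strategy FP equilibrium without ties is efficient. For this Gaussian auction, that paper leaves existence open, does not bound the size of the loss, and makes no revenue comparison.

Three questions follow. Does an equilibrium exist? Can the reversal hold with positive costs and without a selection among symmetric FP equilibria? How large can the reversal and the inefficiency be? We answer them in three steps.

First, Theorem~\ref{thm:existence} establishes a symmetric FP equilibrium in behavioral strategies with atomless bids. It covers two symmetric bidders with independent atomless types, continuous monotone single-crossing values, and conditionally independent full-support signals.

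Second, Theorem~\ref{thm:main}, our main result, treats linear values and expensive, precise Gaussian information. Let $k$ be the cost coefficient and $\sigma$ the noise. In every symmetric equilibrium,
\[
\FP-\SP=(A+o(1))\,\frac{\log\min\{k,1/\sigma\}}{k},
\]
where $A>0$ is explicit and $\SP$ is revenue in the efficient SP equilibrium. The allocative loss and the information expenditure are asymptotic to explicit positive multiples of $1/k$. The theorem requires the classical bid to lie between the lowest possible values of the rival and of the bidder. This holds in Tian's specification, and for private values with any continuous positive density on $[0,1]$.

Third, we identify the limits of the reversal. As $k\to\infty$, no noise level yields more than $(A+o(1))(\log k)/k$, and none yields an allocative loss above order $1/k$ (Corollary~\ref{cor:largest}). With uniform types, Theorem~\ref{thm:noisy} gives the leading term of the loss for every fixed $\sigma$. It also shows that SP raises strictly more when $\sigma$, and then $k$, are large.

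The intuition for the logarithm is as follows. An informed bidder whose surplus at the rival's bid is $\Delta$ loses only $\Delta$ by being outbid. He therefore bids so close to the rival that the density of ties is proportional to $1/\Delta$. The uninformed rival has a substantial surplus at these ties and responds by raising his bid. Integrating $1/\Delta$ over informed types produces a logarithm, cut off at $\max\{\sigma,1/k\}$. Equilibria are not known to be pure, monotone, or smooth, so the proofs use only finite deviations.

\paragraph{Related literature.}
The first strand concerns information about rivals. In parametric private-value examples, \citet{FangMorris2006} show that signals about the opponent break revenue equivalence in either direction, can make FP inefficient, and can destroy existence. \citet{TianXiao2007} study the acquisition of such signals. Closest to our question, \citet{KimKoh2020} solve an interdependent-value model with binary types and costly learning of the rival's type, and obtain either revenue ranking. \citet{Persico2000} compares acquisition incentives across formats. Thus the possibility of a reversal is known. Our contribution is its exact asymptotic size for a continuum of types, uniformly over symmetric equilibria, with a sign that is the same for all the distributions covered. The logarithm comes from types arbitrarily close to breaking even.

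The second strand studies general information structures. \citet{BBM2017} bound FP revenue over all of them and show that information about rivals can raise revenue when bidders know their values. Our practice of aggregating incentive constraints along a family of deviations follows theirs. Here the information is rare and chosen by the bidders, and the comparison holds in every symmetric equilibrium.

The third strand concerns existence. Results are available for affiliated one-dimensional signals \citep{RenyZamir2004}, private values \citep{JacksonSwinkels2005}, and common values \citep{OlszewskiSiegel2023}. With interdependent values, existence can fail under standard tie-breaking \citep{JSSZ2002,Jackson2009}. The closest antecedent of Theorem~\ref{thm:existence} is \citet{GovindanWilson2010}, who obtain atomless behavioral equilibria for two symmetric bidders under monotonicity conditions and exogenous information. We follow the usual route of perturbing the game and excluding atoms in the limit, using the distributional strategies of \citet{MilgromWeber1985}. Our statement allows an additional, covertly acquired signal.

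Section~2 describes the environment and Section~3 proves existence. Section~4 derives bounds from bidding incentives. Sections~5 and~6 treat precise and noisy information, and Section~7 concludes.

\section{Economic Environment and Information Acquisition}

\subsection{Primitives and equilibrium}

Two risk-neutral bidders compete for one object. Bidder $i$ observes his type $\tau_i\in[0,1]$ and has value $v(\tau_i,\tau_j)$. He chooses $x\in[0,1]$ at cost $kx^2/2$, where $k>0$. With probability $x$ he becomes \emph{informed} and observes a signal $s_i$; this event is denoted by $I_i$. The rival observes none of this. Both then submit bids $m_i\ge0$. In FP the higher bidder wins and pays his bid, with ties split equally.\footnote{There is no discounting. A factor $\beta$ on auction payoffs, as in \citet{Tian2026}, amounts to replacing $k$ by $k/\beta$ and rescaling payoffs.}

\begin{assumption}[Single crossing and full-support information]\label{ass:general}
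\leavevmode
\begin{enumerate}
\item \textbf{Types.} Types are independent with a common atomless distribution $F$.
\item \textbf{Values.} The function $v$ is continuous, nonnegative, and nondecreasing in both arguments, and $v(t,u)>v(u,t)$ for $t>u$.
\item \textbf{Signals.} Given the types, signals are independent, with a measurable density $\ell(s_i\mid\tau_i,\tau_j)>0$ relative to a probability measure $\mu$ on a Polish space $\mathcal S$.
\end{enumerate}
\end{assumption}

A strategy consists of an acquisition rule $x(t)$ and possibly randomized bidding rules. An \emph{equilibrium} always means a symmetric Bayesian Nash equilibrium of FP.\footnote{Only a bidder's own deviation leads him off path. By Theorem~\ref{thm:existence}, his interim payoff is continuous in his bid, so optimal bids exist there and every equilibrium extends to a perfect Bayesian one.} Its revenue is $\FP$. Its \emph{allocative loss} $L$ is the expected highest value minus the expected value of the winner. Its \emph{information expenditure} is $X=k\int x^2\,dF$.

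\subsection{Gaussian information and the classical benchmark}

For linear values $v(t,u)=t+bu$, the classical FP equilibrium without acquisition has the bid function
\[
B(t)=(1+b)\,\E[\tau_j\mid\tau_j\le t],
\]
and gives type $t$ the payoff $\int_0^tF(z)\,dz$.

\begin{assumption}[Linear values and Gaussian information]\label{ass:gauss}
\leavevmode
\begin{enumerate}
\item \textbf{Primitives.} Values are $v(t,u)=t+bu$ with $0\le b<1$. Types are independent with a continuous density $f>0$ on $[0,1]$. Signals are $s_i=\tau_j+\sigma Z_i$, with $\sigma>0$ and independent standard normal $Z_i$.
\item \textbf{Interior classical bids.} $bt<B(t)<t$ for all $t\in(0,1]$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:gauss} implies Assumption~\ref{ass:general}. Its second part holds for every $f$ when $b=0$, and for every $b\in[0,1)$ when $F$ is uniform. Tian's specification is the uniform case with $b>0$.

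In SP, acquiring nothing and bidding $(1+b)\tau_i$ is an efficient equilibrium, since the surplus from winning at the rival's bid is $\tau_i-\tau_j$. Following \citet{Tian2026}, we use it as the benchmark:
\[
\SP=(1+b)\,\E\min\{\tau_1,\tau_2\}.
\]

Define
\begin{equation}\label{eq:defs}
\begin{gathered}
u^*(t)=B(t)-bt,\qquad y(t)=t+bu^*(t)-B(t),\\
J(u)=\int_0^1(u-u^*(t))_+\,dF(t)-\int_0^uF(z)\,dz.
\end{gathered}
\end{equation}
The \emph{break-even type} $u^*(t)$ earns zero by winning against type $t$ at the price $B(t)$. Type $t$ earns $y(t)$ by winning against $u^*(t)$ at that price. The function $J$ is the value of learning the type of a rival who bids classically. We extend $B$ and $u^*$ outside $[0,1]$ by their endpoint values.

Under Assumption~\ref{ass:gauss}, the letters $C$ and $\kappa$ denote positive constants that depend only on $(b,F)$ and may change from line to line. The derivative
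\[
B'(t)=(1+b)f(t)F(t)^{-2}\int_0^tF(z)\,dz
\]
is continuous and positive, with limit $(1+b)/2\in(b,1)$ at zero. Hence, on $[0,1]$,
\begin{equation}\label{eq:basic}
\kappa\le B'\le C,\qquad \kappa t\le u^*(t)\le B(t)\le(1-\kappa)t,\qquad \kappa t\le y(t)\le Ct.
\end{equation}
Moreover, $\int_0^u[B(u)-B(t)]\,dF(t)\le J(u)\le\int(u-\kappa t)_+\,dF(t)$, so
\begin{equation}\label{eq:J}
\kappa u^2\le J(u)\le Cu^2.
\end{equation}

\section{Equilibrium Existence and Inefficiency}

The obstacle to existence is a mass of tied bids in which some bidders want to win and others want to lose. With two bidders, single crossing removes this obstacle whatever the signals are. Either the highest types in the tie want to beat everyone in it, or the lowest types want to lose to everyone in it.

\begin{theorem}[Existence with Endogenous Information]\label{thm:existence}
Under Assumption~\ref{ass:general}, an equilibrium exists for every $k>0$. In every equilibrium the distribution of bids is atomless.
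\end{theorem}

\begin{proof}
Let $\bar v=\max v$. A bid above $\bar v$ is no better than zero. If such bids had positive probability, they would win with positive probability and be strictly worse. We may therefore restrict bids to $[0,\bar v]$.

\textbf{Strategies.} Let $\Omega=[0,1]\times(\mathcal S\sqcup\{\varnothing\})$. Identify a strategy with a probability measure $\gamma$ on $\Omega\times[0,\bar v]$ whose $\Omega$-marginal is
\[
F(dt)\bigl[x(t)\mu(ds)+(1-x(t))\delta_\varnothing(ds)\bigr].
\]
These marginals are dominated by one finite measure. Weak convergence of strategies implies weak convergence of $x$ in $L^2(F)$. Thus the strategy set $\Sigma$ is convex and weakly compact, and $\operatorname{cost}(\gamma)=\frac k2\int x^2dF$ is convex and lower semicontinuous.

For $\omega=(t,s)$ and $\omega'=(u,s')$, put $K(\omega,\omega')=\ell(s\mid t,u)\ell(s'\mid u,t)$, with $\ell(\varnothing\mid\cdot)=1$. The function $K$ is positive and symmetric, and the law of play is $K\cdot(\gamma'\otimes\gamma)$. For each Borel $H\subseteq\Omega^2$, the measure $K\one_H\cdot(\gamma'\otimes\gamma)$ is weakly continuous in $(\gamma',\gamma)$. To see this, approximate $K\one_H$ by bounded continuous functions in $L^1$ of the dominating product measure; the error is uniform over $\Sigma^2$.

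\textbf{Smoothed games.} Let $\chi_n(z)$ be $(1+nz)/2$ truncated to $[0,1]$, and set
\[
W_n(\gamma',\gamma)=\int[v(t,u)-m]\,\chi_n(m-m')\,K\,d\gamma'(\omega,m)\,d\gamma(\omega',m')-\operatorname{cost}(\gamma').
\]
The function $W_n(\gamma',\gamma)-W_n(\gamma,\gamma)$ is concave in $\gamma'$, lower semicontinuous in $\gamma$, and zero on the diagonal. By the inequality of \citet{Fan1972}, any such function on a compact convex set is, for some $\gamma$, nonpositive in $\gamma'$. This gives a symmetric equilibrium $\gamma_n$ of $W_n$. Pass to a subsequence with $\gamma_n\to\gamma$, and write $\Prob_n,\Prob$ for the laws of play.

\textbf{No atoms.} Suppose that $\gamma$ has an atom at the bid $m^*$. Let $\alpha$ be the corresponding measure on $\Omega$, and let $t_-$ and $t_+$ be the extreme points of the support of its type marginal. Since $F$ is atomless, $t_-<t_+$. Single crossing gives $v(t_+,t_-)>m^*$ or $v(t_-,t_+)<m^*$.

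In the first case, choose $t'\in(t_-,t_+)$ with $\epsilon:=v(t',t_-)-m^*>0$, and let $H=\{\omega:t>t'\}$. On $H$, replace bids in $(m^*-\delta,m^*+\delta)$ by $m^*+2\delta$. Take $n>1/\delta$. The winning probability weakly rises, and it changes only if $|m'-m^*|\le3\delta$. When both bidders are in $H$ and in the interval, it rises by $1/2$ on average, by symmetry. Since $v(t,u)-m^*\ge\epsilon$ for $t>t'$ and $u\ge t_-$, the deviation gains at least
\[
\frac\epsilon2\,\Prob_n\bigl(\omega,\omega'\in H,\ |m-m^*|<\delta,\ |m'-m^*|<\delta\bigr)
-\bar v\,\Prob_n\bigl(u<t_-,\ |m'-m^*|\le3\delta\bigr)-3\delta.
\]
Take the lower limit as $n\to\infty$ and then let $\delta\downarrow0$. By the portmanteau theorem, the result is at least $\frac\epsilon2\int_{H^2}K\,d\alpha\,d\alpha>0$, a contradiction. In the second case $m^*>0$, and the same argument applies when types near $t_-$ move to $m^*-2\delta$.

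\textbf{The limit.} Ties against $\gamma$ now have probability zero under every strategy. Hence $W_n(\gamma',\gamma_n)$ converges to the FP payoff of $\gamma'$ against $\gamma$. Likewise, $\limsup_nW_n(\gamma_n,\gamma_n)$ is at most the FP payoff of $\gamma$ against itself. So $\gamma$ is an equilibrium. Finally, the no-atom argument applies to any equilibrium, with a constant sequence and the FP allocation rule in place of $\chi_n$.
\end{proof}

\begin{corollary}[Unconditional inefficiency]\label{cor:ineff}
Under Assumption~\ref{ass:gauss} with uniform $F$ and $b>0$, equilibria exist for all $k,\sigma>0$, and each has $L>0$.
\end{corollary}

\begin{proof}
Suppose $L=0$. Since $K>0$, types and bids are ordered alike $\gamma\otimes\gamma$-almost everywhere. The distribution function of bids under $\gamma$, evaluated at $m$, therefore equals $F(t)$ almost everywhere, so the bid is a function of the type. This is an efficient symmetric pure-strategy equilibrium without ties, which \citet[Section~7.1]{Tian2026} proves cannot exist.
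\end{proof}

\section{Bidding Incentives under Costly Acquisition}\label{sec:incentives}

From now on Assumption~\ref{ass:gauss} holds and $k$ is large. Fix any equilibrium. We write $(t,m_1)$ for bidder 1's type and bid, and $(u,s,m_2)$ for bidder 2's type, signal, and bid. We abbreviate $\E[Y\one_N]$ to $\E[Y;N]$.

Values and equilibrium bids lie in $[0,2]$. Let $V_1$ and $V_0$ be the optimized gross payoffs with and without a signal. Then, almost everywhere,
\begin{equation}\label{eq:x}
x=(V_1-V_0)/k\le2/k.
\end{equation}

\subsection{Ranks and uninformed bids}

Let $a=\Prob(I_1^c)\ge1-2/k$ and $G(m)=\Prob(I_1^c,\ m_1\le m)$. The function $G$ is continuous by Theorem~\ref{thm:existence}. Define the \emph{ranks} $q=G(m_1)$ and $p=G(m_2)$, and the left-continuous inverse
\[
M(r)=\min\{m\ge0:G(m)\ge r\},\qquad r\in[0,a].
\]
Thus $G(m)<r$ if and only if $m<M(r)$. Let $\nu$ be the law of $(t,q)$ restricted to $I_1^c$. Its rank marginal is Lebesgue measure on $[0,a]$, and $m_1=M(q)$ almost surely on $I_1^c$. Put
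\[
S(r)=\int_{\{q\le r\}}t\,d\nu,\qquad P(r)=rM(r),\qquad\Phi=P-bS.
\]
The classical counterparts are
\[
S_0(r)=\int_0^rF^{-1}(z)\,dz,\qquad M_0=B\circ F^{-1},\qquad P_0(r)=rM_0(r)=(1+b)S_0(r).
\]
An uninformed type $t$ who bids $M(r)$ receives
\begin{equation}\label{eq:payoff}
tr-\Phi(r)+\E\bigl[t+bu-M(r);\ I_2,\ p<r\bigm|t\bigr].
\end{equation}
Call $(t,q)$ \emph{regular} if $M(q)$ is an optimal bid for the uninformed type $t$. Then $\nu$-almost every pair is regular.

\begin{proposition}[Stability of Uninformed Bidding]\label{prop:stable}
For every $\sigma>0$:
\begin{enumerate}
\item \textbf{Ranks.} Regular pairs satisfy $|t-F^{-1}(q)|\le C/\sqrt k$. Moreover, $0\le S-S_0\le C/k$.
\item \textbf{Bids.} $|M-M_0|\le C/\sqrt k$. For ranks $r<r'\le r+1/\sqrt k$,
\begin{align}
(P-P_0)(r')-(P-P_0)(r)&=O(1/k),\label{eq:Pinc}\\
M(r')-M(r)&=M_0(r')-M_0(r)+O\bigl(1/(kr)\bigr)\quad(r>0).\label{eq:Minc}
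\end{align}
\item \textbf{Margins.} There is $\uq=C_0/\sqrt k$, with a constant $C_0\ge2$, such that regular pairs with $q\ge\uq$ satisfy $M(q)\le t$ and $\kappa q\le t\le Cq$.
\end{enumerate}
\end{proposition}

\begin{proof}
The last term of \eqref{eq:payoff} is at most $4/k$ in absolute value. Any regular pairs $(t,q)$ and $(t',q')$ therefore satisfy
\begin{equation}\label{eq:crude}
t(q'-q)-8/k\le\Phi(q')-\Phi(q)\le t'(q'-q)+8/k.
\end{equation}

\textbf{Part (1).} By \eqref{eq:crude}, $(t'-t)(q-q')\le16/k$. Suppose $q>F(t)+d$. Comparing masses shows that some regular pair has $F(t')>F(t)+d/3$ and $q'<q-d/3$. Hence $d\le C/\sqrt k$. The case $q<F(t)-d-2/k$ is symmetric. Next, with $z=F^{-1}(r)$,
\[
S(r)-S_0(r)=\int_{\{q\le r\}}(t-z)_+\,d\nu+\int_{\{q>r\}}(z-t)_+\,d\nu+\int(z-t)_+\,x(t)\,dF(t).
\]
The first two integrands are $O(1/\sqrt k)$ and vanish outside a set of mass $O(1/\sqrt k)$. The last integral is at most $2/k$.

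\textbf{Part (2).} If $|q'-q|\le2/\sqrt k$, both bounds in \eqref{eq:crude} equal $S_0(q')-S_0(q)+O(1/k)$. Since $P-P_0=\Phi-S_0+b(S-S_0)$, this gives \eqref{eq:Pinc} for regular ranks. Left continuity extends it to all positive ranks. For $r=0$, use $P\ge0$ and the right inequality of \eqref{eq:crude}, which also holds at $q=0$.

Summing \eqref{eq:Pinc} gives $|P-P_0|(r)\le C(r/\sqrt k+1/k)$. This bounds $|M-M_0|$ for $r\ge1/\sqrt k$, and monotonicity covers smaller $r$. Finally, $r[(M-M_0)(r')-(M-M_0)(r)]$ equals the left side of \eqref{eq:Pinc} minus $(r'-r)(M-M_0)(r')$. This yields \eqref{eq:Minc}.

\textbf{Part (3).} Parts (1) and (2) give, for regular pairs,
\begin{equation}\label{eq:close}
|M(q)-B(t)|\le C/\sqrt k.
\end{equation}
Now use \eqref{eq:basic} and take $C_0$ large.
\end{proof}

\subsection{Revenue and near ties}

Errors of order $1/\sqrt k$ are too large for a revenue comparison. We refine them through the frequency of near ties. For $\eta\in[1/k,1/\sqrt k]$, define the informed bidder's \emph{narrow losses} and \emph{narrow wins} by
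\[
N^-=I_1^c\cap I_2\cap\{q\ge\uq,\ q-\eta\le p<q\},\qquad
N^+=I_1^c\cap I_2\cap\{q\ge\uq,\ q\le p<q+\eta\}.
\]
Let $\pi=t+bu-m_1$. It is nonnegative on both events by Proposition~\ref{prop:stable}(3). Set
\[
R=\eta+\eta^{-1}\E[\pi;N^-],\qquad
\bar t(r)=\sup\{t':(t',q')\text{ is regular and }q'\le r\}.
\]

\begin{proposition}[Revenue and Bid Dispersion]\label{prop:revenue}
For every $\sigma>0$:
\begin{enumerate}
\item \textbf{Revenue.}
\[
\frac2\eta\,\E[(a-\eta-q)_+\pi;N^+]-C\eta\ \le\ \FP-\SP\ \le\ \frac2\eta\,\E[(1-q)\pi;N^-]+C\eta.
\]
\item \textbf{Dispersion.} Each of $\sup|P-P_0|$, $\int(\bar t(q)-t)\,d\nu$, and $\int|t-F^{-1}(q)|\,d\nu$ is at most $CR$.
\item \textbf{Misallocation.} The event $I_1^c\cap I_2^c$ contributes at most $C\min\{1/k,R/\sqrt k\}$ to $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Psi=\Phi+2M/k$. Take a regular pair with $q\ge\uq$, and write $\pi=t+bu-M(q)$. By \eqref{eq:payoff} and \eqref{eq:x},
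\begin{align}
\Phi(q)-\Phi(r)&\le t(q-r)+\E[\pi;\ I_2,\ r\le p<q\mid t],&&r<q,\label{eq:down}\\
\Psi(r)-\Psi(q)&\ge t(r-q)+\E[\pi;\ I_2,\ q\le p<r\mid t],&&r>q.\label{eq:up}
\end{align}

\textbf{Part (1).} Put $r=q-\eta$ in \eqref{eq:down} and $r=q+\eta$ in \eqref{eq:up}. Integrate against $\nu$ over $\uq\le q\le z$. By Proposition~\ref{prop:stable}, $\Phi$ and $\Psi$ vary by $O(\eta)$ on intervals of length $\eta$, and $\Phi,\Psi,S$ are $O(1/k)$ on $[0,2\uq]$. Each left side therefore telescopes to $\eta\Phi(z)+O(\eta^2)$. Since $P-P_0=\Phi-S+O(1/k)$,
\begin{equation}\label{eq:sandwich}
\eta^{-1}\E[\pi;N^+,q\le z]-C\eta\le(P-P_0)(z)\le\eta^{-1}\E[\pi;N^-,q\le z]+C\eta.
\end{equation}
The upper bound holds for $z\le a$ and the lower bound for $z\le a-\eta$; both are immediate for $z<\uq$. By \eqref{eq:Pinc}, $P-P_0\ge-C\eta$ on all of $[0,a]$. Now integrate over $z$, using $\FP=2\int_0^aP+O(1/k)$ and $\SP=2\int_0^1P_0$.

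\textbf{Part (2).} The preceding bounds give $|P-P_0|\le CR$. Take regular pairs $(t_j,q_j)$ with $\uq\le q_1<\dots<q_n$ and $q_1\le2\uq$, and put $q_{n+1}=a$. Summing \eqref{eq:up} and using $\pi\ge0$ gives
\[
\sum_{j=1}^nt_j(q_{j+1}-q_j)\le\Psi(a)-\Psi(q_1)\le S(a)+CR.
\]
Discard every pair whose type does not exceed all earlier types. The same inequality then bounds the integral of the running maximum of the $t_j$. Let the finite set increase to a dense subset of the regular pairs with rank at least $\uq$. By Proposition~\ref{prop:stable}(1), the running maximum increases to $\bar t(r)$ for almost every $r\ge C/\sqrt k$, and $\bar t=O(1/\sqrt k)$ at smaller ranks. Therefore
\[
\int_0^a\bar t(r)\,dr\le S(a)+CR\le S_0(a)+CR.
\]
This bounds the $\nu$-integrals of both $\bar t(q)-t$ and $\bar t(q)-F^{-1}(q)$. Both are nonnegative, the second because a mass $q$ of types lies at or below $\bar t(q)$. The triangle inequality completes part (2).

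\textbf{Part (3).} If a lower uninformed type outranks a higher one, their difference is at most twice the larger of their two errors $|t-F^{-1}(q)|$. The contribution is therefore at most $C\int(t-F^{-1}(q))^2d\nu$. Apply part (2) and Proposition~\ref{prop:stable}(1).
\end{proof}

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Given bidder 2's signal and bid, a narrow loss confines $q$ to an interval of length $\eta$. Thus $\Prob(N^-)\le(2\eta/k)\int\max_{t\in[0,1]}\phi_\sigma(s-t)\,ds$, and
\begin{equation}\label{eq:Rnoisy}
R\le C(1+1/\sigma)/k\qquad\text{when }\eta=1/k.
\end{equation}

\subsection{Acquisition and informed bids}

Let
\[
\rho=\max\{\sigma,1/k\},\qquad h(s)=\int\phi_\sigma(s-t)\,dF(t).
\]
We have $h\le C$ everywhere. If $\sigma\le1$, we also have $h\ge\kappa$ on $[-\sigma,1+\sigma]$.

\begin{proposition}[Behavior of Informed Bidders]\label{prop:informed}
For small $\rho$:
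\begin{enumerate}
\item \textbf{Acquisition.} $|kx(u)-J(u)|\le C\sqrt\rho$ almost everywhere.
\item \textbf{Allocation.} $\Prob\bigl(I_2,\ \one\{m_2>m_1\}\ne\one\{u>u^*(t)\}\bigr)\le C\rho^{1/4}/k$.
\item \textbf{Bids.} Every optimal bid after a signal $s\in[-\sigma,1+\sigma]$ is at most $B(s)+C\sqrt\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:close} and $B'\ge\kappa$, the payoff of any uninformed bid is within $C/\sqrt k$ of its payoff against the classical strategy. Hence $V_0(u)=\int_0^uF+O(1/\sqrt k)$. Also by \eqref{eq:close}, optimal informed bidding satisfies
\[
V_1(u)\le\E[u-u^*(t);\ m_2>m_1\mid u,I_2]+C/\sqrt k.
\]
The bid $m^\circ=B(s)+C\sqrt\rho$ wins unless $I_1$ occurs or $|s-t|>\sqrt\rho$. These events have probability at most $3\rho$. Bidding $m^\circ$ when $u>u^*(s)$, and zero otherwise, shows that
\[
V_1(u)\ge\int(u-u^*(t))_+\,dF(t)-C\sqrt\rho.
\]
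The two bounds and \eqref{eq:x} give (1). They also show that the integral of $|u-u^*(t)|$ over the event in (2) is at most $C\sqrt\rho/k$. Splitting that event at $|u-u^*(t)|=\rho^{1/4}$ gives (2).

For $s\in[-\sigma,1+\sigma]$, the posterior probability that $m^\circ$ loses is at most $C\rho$. A bid $m>m^\circ$ then improves on $m^\circ$ by at most $C\rho-(m-m^\circ)(1-C\rho)$. This gives (3).
\end{proof}

\section{Revenue Reversal with Precise Information}

\subsection{The logarithmic law}

Let $\Lambda=\log(1/\rho)=\log\min\{k,1/\sigma\}$. For continuous $w\ge0$ on $[0,1]$, put
\[
\mathcal I(w)=\int_0^1w(F(t))\,y(t)\,J(u^*(t))\,f(u^*(t))\,B'(t)\,dt.
\]
Let $A$ be $\mathcal I(w)$ for $w(q)=2(1-q)$, and let
\[
A_L=2(1-b)\int_0^1\int_{u^*(t)}^t(t-u)J(u)\,dF(u)\,dF(t),\qquad A_X=\int_0^1J^2\,dF.
\]
All three constants are strictly positive by \eqref{eq:basic} and \eqref{eq:J}.

\begin{theorem}[Logarithmic Revenue Reversal]\label{thm:main}
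Under Assumption~\ref{ass:gauss}, as $\rho=\max\{\sigma,1/k\}\to0$, uniformly over symmetric equilibria,
\[
\FP-\SP=(A+o(1))\frac\Lambda k,\qquad L=\frac{A_L+o(1)}k,\qquad X=\frac{A_X+o(1)}k.
\]
\end{theorem}

The proof evaluates the two sides of Proposition~\ref{prop:revenue}(1). For the rest of the proof, set
\[
\eta=\Lambda^{1/2}/k,\qquad\theta=\Lambda^{-1/8},\qquad\zeta=5\rho\Lambda^{1/2},\qquad\lambda=\rho\Lambda^{3/4}.
\]
Then $1/k=o(\eta)$, $\eta\le\min\{\zeta,1/\sqrt k\}$, and $\zeta=o(\theta\lambda)$. Call $\{|t-s|>\zeta\}$ the \emph{tail}. For small $\rho$,
\begin{equation}\label{eq:tail}
\phi_\sigma(z)\le\rho^{10}e^{-|z|}\qquad\text{for }|z|>\zeta.
\end{equation}

For fixed $(u,s)$ and an event $H$ concerning bidder 1, define
\[
Q(H)=\E[\phi_\sigma(s-t);H\mid u].
\]
This is bidder 2's posterior multiplied by $h(s)$. To compute an expectation on $I_2$, integrate first against $Q$ with $(u,s,m_2)$ fixed, then over bidder 2's randomization, and then against $x(u)f(u)\,du\,ds$. We have
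\begin{equation}\label{eq:window}
Q(I_1)\le C/k,\qquad Q(I_1^c,\ r\le q\le r+\eta)\le C\min\{1,\eta/\sigma\}\le C\eta/\rho.
\end{equation}
Finally, $\Delta=u-u^*(s)$ denotes the informed bidder's estimated surplus.

\subsection{Narrow losses}

\begin{proposition}[Upper Bound on Narrow Losses]\label{prop:upper}
As $\rho\to0$, we have $R\le C\Lambda/k$ and, for each continuous $w\ge0$,
\[
\eta^{-1}\E[w(q)\pi;N^-]\le(\mathcal I(w)+o(1))\Lambda/k.
\]
\end{proposition}

\begin{proof}
For regular pairs with $q\ge\uq$, define the error
\[
e=\bar t(q)-t+|M(q)-B(t)|+|M(q-\eta)-B(t)|.
\]
Since $r|M-M_0|(r)=|P-P_0|(r)$ and $q\le2(q-\eta)$, Propositions~\ref{prop:stable} and~\ref{prop:revenue}(2) give
\begin{equation}\label{eq:e}
e\le C/\sqrt k\le Cq,\qquad\int_{\{q\ge\uq\}}qe\,d\nu\le CR.
\end{equation}
Partition $N^-$ into six cases, each excluding the earlier ones. In the first five we bound the contribution to $\eta^{-1}\E[\pi;N^-]$, which suffices because $w$ is bounded.

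\emph{Case 1: the tail.} Given $(u,s,m_2)$, the rank $q$ lies in an interval of length $\eta$. By \eqref{eq:tail}, the contribution is at most $C\rho^{10}/k$.

\emph{Case 2: $s\notin[\lambda,1]$ or $|\Delta|\le\lambda$.} Outside the tail, $s\in[-\zeta,1+\zeta]$. Thus $(u,s)$ lies in a set of area at most $C\lambda$. By \eqref{eq:window}, the contribution is at most $C\lambda/(\rho k)=C\Lambda^{3/4}/k$.

\emph{Case 3: $|\Delta|\le e/\theta$.} On $I_1^c$, the type $u$ is independent of $(t,q,s)$, and here it is confined to an interval of length $2e/\theta$. Also, $\pi\le t+u\le t+s+e/\theta\le Cq/\theta$. By \eqref{eq:e}, the contribution is at most $CR/(\theta^2k\eta)=CR\Lambda^{-1/4}$.

In the remaining cases, $e<\theta|\Delta|$, $|\Delta|>\lambda$, and $M(q-\eta)\le m_2<m_1=M(q)$. Hence
\begin{equation}\label{eq:good}
|m_1-B(s)|,\quad|m_2-B(s)|,\quad\bar t(q)-s\quad\le\quad e+C\zeta\le\min\{2\theta|\Delta|,\,C\sqrt\rho\}.
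\end{equation}

\emph{Case 4: $\Delta<0$ and $s\le C_1\rho^{1/4}$, for a large constant $C_1$.} Here $u<s$, so $(u,s)$ lies in a set of area at most $C\sqrt\rho$, and $\pi\le C\rho^{1/4}$. By \eqref{eq:J} and Proposition~\ref{prop:informed}(1), $x(u)\le C\sqrt\rho/k$. By \eqref{eq:window}, the contribution is at most $C\rho^{1/4}/k$.

\emph{Case 5: $\Delta<0$ and $s>C_1\rho^{1/4}$.} We show that $m_2$ has a negative expected payoff, so that this case has probability zero. By \eqref{eq:good}, winning against a type $t'\le\max\{\bar t(q),s+\zeta\}$ yields
\[
u+bt'-m_2=\Delta+b(t'-s)+B(s)-m_2\le\Delta+4\theta|\Delta|\le-\lambda/2.
\]
This covers almost every uninformed rival whom $m_2$ beats, since such a rival has rank at most $p<q$. Positive payoffs thus come only from informed rivals in the tail. Their $Q$-integral is at most $C\rho^{10}/k$.

Types with $|t'-s|\le\zeta$ have $Q$-mass at least $\kappa$. For large $C_1$, they are informed with probability at least $\sqrt\rho/k$, by \eqref{eq:J} and Proposition~\ref{prop:informed}(1). With probability above $1/2$, their signal is within $\sigma$ of $u$. Since $u<u^*(s)\le(1-\kappa)s$, Proposition~\ref{prop:informed}(3) then bounds their bid by
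\[
B(u)+C\sqrt\rho\le B(s)-\kappa s+C\sqrt\rho<m_2.
\]
The $Q$-integral of the payoff from $m_2$ is therefore at most $(C\rho^{10}-\kappa\lambda\sqrt\rho)/k<0$.

\emph{Case 6: $\Delta>0$.} Fix $(u,s,m_2)$ for which this case has $Q$-mass $n>0$. Then \eqref{eq:good} applies to $m_2$. By Proposition~\ref{prop:stable}, $p\ge\kappa s$ and $p=F(s)+o(1)$. Consider the deviation to $m'=M(\min\{p+\eta,a\})$, which turns these narrow losses into wins. By $m_2\ge M(p)$ and \eqref{eq:Minc},
\[
0<m'-m_2\le\eta\bigl[M_0'(F(s))+o(1)/s\bigr].
\]
Optimality of $m_2$ requires
\[
\int_{\{m_2\le m_1<m'\}}(u+bt-m_2)\,dQ\le(m'-m_2)\,Q(m_1<m')\le(m'-m_2)h(s).
\]
Outside the tail, the integrand is at least $(1-3\theta)\Delta$. Given $u$ alone, the domain of integration has probability at most $\eta+2/k$. Its tail part therefore contributes at least $-C\eta\rho^{10}$. Hence
\[
n\le\frac\eta\Delta\bigl[M_0'(F(s))h(s)+o(1)/s\bigr].
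\]
In this case $w(q)=w(F(s))+o(1)$, and \eqref{eq:good} gives $\pi\le y(s)+2\Delta$. By Proposition~\ref{prop:informed}(1) and the uniform continuity of $Jf$,
\[
\int_{\{\Delta>\lambda\}}\left(\frac{y(s)}\Delta+2\right)kx(u)f(u)\,du
\le\Lambda\,y(s)\bigl[(Jf)(u^*(s))+o(1)\bigr]+C,
\]
uniformly in $s$. Now integrate over $s\in[\lambda,1]$. The terms containing $o(1)/s$ total $o(\Lambda)$, because $y(s)\le Cs$ and $\int_\lambda^1ds/s\le\Lambda$. Also, $h\to f$ boundedly on $(0,1)$, and $M_0'(F(s))f(s)=B'(s)$. Case 6 thus contributes at most $(\mathcal I(w)+o(1))\Lambda/k$ to $\eta^{-1}\E[w(q)\pi;N^-]$.

Adding the cases gives
\[
\eta^{-1}\E[w(q)\pi;N^-]\le(\mathcal I(w)+o(1))\Lambda/k+o(1)R.
\]
For $w=1$, the left side is $R-\eta$. Since $R$ is finite, $R\le C\Lambda/k$. Substituting this bound proves the claim for every $w$.
\end{proof}

\subsection{Narrow wins}

\begin{proposition}[Lower Bound on Narrow Wins]\label{prop:lower}
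As $\rho\to0$, for each continuous $w\ge0$,
\[
\eta^{-1}\E[w(q)\pi;N^+]\ge(\mathcal I(w)-o(1))\Lambda/k.
\]
\end{proposition}

\begin{proof}
Fix a small $\delta>0$. In this proof, constants may also depend on $\delta$.

\textbf{The rival's bid is predictable.} For every $u$, the posterior mean of $|m_1-B(s)|+|t-s|$ is at most
\[
\xi(s)=\frac4k+\frac1{h(s)}\left[\int\phi_\sigma(s-t)|M(q)-B(s)|\,d\nu+\int\phi_\sigma(s-t)|t-s|\,dF(t)\right].
\]
Proposition~\ref{prop:revenue}(2) gives $\int_{\{t\ge\delta/2\}}|M(q)-B(t)|\,d\nu\le CR$. Types below $\delta/2$ generate a signal above $\delta$ with probability at most $C\sigma$. By Proposition~\ref{prop:upper},
\[
\int_\delta^{1-\delta}\xi(s)\,ds\le C(\sigma+R)\le C\rho\Lambda.
\]
Thus $\xi(s)\le\theta^2\rho\Lambda^2$ on all of $[\delta,1-\delta]$ except a set of length $o(1)$. Fix such an $s$, and a type $u$ with $\rho\Lambda^2\le\Delta\le1/\Lambda$. Then $\xi(s)\le\theta^2\Delta$.

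\textbf{The informed bidder usually wins.} Suppose the bid $B(s)-d$ wins with posterior probability $W$. Its payoff is within $\theta^2\Delta$ of $(\Delta+d)W$. Markov's inequality gives $dW\le\theta^2\Delta$, and also $W\ge1-\theta$ when $d=-\theta\Delta$. Comparison with the latter bid shows that an optimal bid satisfies
\[
(\Delta+d)W\ge(1-\theta)^2\Delta-2\theta^2\Delta\ge(1-3\theta)\Delta.
\]
Consequently,
\[
W\ge1-4\theta,\qquad|m_2-B(s)|\le3\theta\Delta.
\]
By \eqref{eq:close}, $p=F(s)+o(1)$.

\textbf{Enough of these wins are narrow.} Let $m''=M(p-\eta)$. Since $M(p)\le m_2<M(p+\eta)$, equation~\eqref{eq:Minc} gives
\[
\eta[M_0'(F(s))-o(1)]\le m_2-m''\le C\eta.
\]
Optimality of $m_2$ against $m''$ requires
\[
\int_{\{m''\le m_1<m_2\}}(u+bt-m'')\,dQ\ge(m_2-m'')Wh(s)\ge\eta[B'(s)-o(1)].
\]
Informed rivals contribute at most $C/k=o(\eta)$ to the left side. Uninformed rivals in the tail contribute at most $C\eta\rho^{10}$. Elsewhere the integrand is at most $(1+4\theta)\Delta$. Therefore
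\[
Q\bigl(I_1^c,\ p-\eta<q<p,\ |t-s|\le\zeta\bigr)\ge\frac\eta\Delta[B'(s)-o(1)].
\]
This event lies in $N^+$, and on it $w(q)\pi=w(F(s))y(s)+o(1)$. Moreover, $kx(u)f(u)=(Jf)(u^*(s))+o(1)$ on the chosen range of $\Delta$, and
\[
\int_{\rho\Lambda^2}^{1/\Lambda}\frac{d\Delta}\Delta=\Lambda-3\log\Lambda.
\]
Integrate over $u$ and $s$, use $\pi\ge0$ on the rest of $N^+$, and let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Propositions~\ref{prop:upper} and~\ref{prop:lower} into Proposition~\ref{prop:revenue}(1). Use $w(q)=2(1-q)$ for the upper bound. For the lower bound, use $w(q)=2(1-\delta-q)_+$ and let $\delta\downarrow0$. Since $\eta=o(\Lambda/k)$, the revenue formula follows.

The formula for $X$ follows from Proposition~\ref{prop:informed}(1). For $L$, a misallocation costs $(1-b)|t-u|$. The event that both bidders are informed contributes $O(1/k^2)$. The event that neither is informed contributes $O(\Lambda k^{-3/2})=o(1/k)$, by Proposition~\ref{prop:revenue}(3). When only bidder 2 is informed, Proposition~\ref{prop:informed}(2) shows that misallocation coincides with $u^*(t)<u<t$, up to probability $o(1/k)$. Proposition~\ref{prop:informed}(1) and symmetry give $A_L$.
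\end{proof}

\subsection{Economic implications}

\begin{corollary}[The largest reversal]\label{cor:largest}
Under Assumption~\ref{ass:gauss}, as $k\to\infty$, the supremum of $\FP-\SP$ over all $\sigma>0$ and all symmetric equilibria is
\[
(A+o(1))\frac{\log k}k.
\]
Every symmetric equilibrium with $\sigma\le1/k$ attains this value asymptotically. For every $\sigma>0$ and every symmetric equilibrium, $\FP-\SP\ge-C/k$ and $L\le C/k$.
\end{corollary}

\begin{proof}
For $\sigma\le(\log k)^{-1/2}$, apply Theorem~\ref{thm:main}. Here $\Lambda\le\log k$, with equality when $\sigma\le1/k$, and equilibria exist by Theorem~\ref{thm:existence}. For larger $\sigma$, Proposition~\ref{prop:revenue}(1) and \eqref{eq:Rnoisy} give $\FP-\SP\le C\sqrt{\log k}/k$. The last two bounds follow from Proposition~\ref{prop:revenue} with $\eta=1/k$ and from \eqref{eq:x}.
\end{proof}

\noindent\textbf{Example 1 (Uniform Types).}
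Let $F$ be uniform and $c=(1+b)/2$. Then
\[
B(t)=ct,\qquad u^*(t)=(1-c)t,\qquad y(t)=2c(1-c)t.
\]
The value of information is $J(u)=cu^2/[2(1-c)]$ for $u\le1-c$, and $J(u)=[c-(1-u)^2]/2$ otherwise. Integration gives
\[
A=2c^3(1-c)^2\int_0^1(1-t)t^3\,dt=\frac{(1+b)^3(1-b)^2}{320},\qquad
A_L=\frac{(1+b)^3(1-b)(5-b)}{480}.
\]
Tian's Gaussian auction therefore has a revenue reversal in every symmetric equilibrium once $k$ is large and $\sigma$ is small.

\begin{remark}[Who pays for the reversal]
Auctions with an informed bidder have probability $O(1/k)$. The leading term of the seller's gain is thus collected in auctions where neither bidder has learned anything. Since $L+X=O(1/k)$, the bidders' total payoff falls below its SP level by $(A+o(1))\Lambda/k$. The opportunity to acquire information costs them an unbounded multiple of what they spend on it.
\end{remark}

\section{Revenue and Efficiency with Noisy Information}

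We now hold $\sigma$ fixed and take $F$ uniform, with $c=(1+b)/2$. For independent $t\sim U[0,1]$ and $Z\sim N(0,1)$, define
\[
Y=(1-c)t+c\int_0^t\exp\left(-\frac{Zz}\sigma-\frac{z^2}{2\sigma^2}\right)dz,
\]
and
\[
J_\sigma(u)=\E\bigl[|u-Y|;\ u\text{ lies between }t\text{ and }Y\bigr],\qquad
D(\sigma)=2\,\E\int_t^{\min\{Y,1\}}(u-t)J_\sigma(u)\,du.
\]
The last integral is oriented. Since $J_\sigma>0$ on $(0,1]$, we have $D(\sigma)>0$.

\begin{theorem}[Fixed Precision and the Opposite Ranking]\label{thm:noisy}
Under Assumption~\ref{ass:gauss} with uniform $F$:
\begin{enumerate}
\item \textbf{Allocative loss.} For each $\sigma>0$, $kL\to(1-b)D(\sigma)$ as $k\to\infty$, uniformly over symmetric equilibria.
\item \textbf{Revenue.} For each sufficiently large $\sigma$ there is $k(\sigma)$ such that, for $k\ge k(\sigma)$, every symmetric equilibrium satisfies
\[
\FP-\SP\le-\frac{(2-b)c^4}{300\,\sigma^4k}<0.
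\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} Write $Y(t,s)$ for $Y$ evaluated at $Z=(s-t)/\sigma$. For fixed $s$, it is strictly increasing in $t$. Against the classical strategy, an informed type $u$ who bids $cr$, $r\in[0,1]$, has unnormalized payoff
\[
\int_0^r(u+bt-cr)\phi_\sigma(s-t)\,dt=\int_0^r[u-Y(t,s)]\phi_\sigma(s-t)\,dt,
\]
as differentiation in $r$ confirms. His optimal bid is therefore unique, and it beats $t<1$ exactly when $u>Y(t,s)$. The value of the signal is $\E(u-Y)_+-\E(u-t)_+$. This equals $J_\sigma(u)$ because $\E[Y\mid t]=t$.

Take any sequence of equilibria with $k\to\infty$. By \eqref{eq:close} and \eqref{eq:x}, interim payoffs converge, uniformly in the bid, to those against the classical strategy. Informed bids thus converge to the unique optimum, and $kx\to J_\sigma$ boundedly. Auctions with two uninformed bidders contribute $o(1/k)$ to $L$, by Proposition~\ref{prop:revenue}(3) and \eqref{eq:Rnoisy}. Those with two informed bidders contribute $O(1/k^2)$. Dominated convergence gives part (1), and also $kX\to\int_0^1J_\sigma^2$.

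\textbf{Part (2).} Let $V(t)\ge0$ be the optimized net payoff of type $t$. For a fixed acquisition and bidding plan, $t$ enters only the bidder's value and the density of the rival's signal. The derivative of the payoff in $t$ is bounded uniformly over plans. Hence $V$ is Lipschitz, and the envelope argument of \citet{MilgromSegal2002}, in the form used by \citet{Tian2026}, gives
\[
V'(t)=\Prob(m_1>m_2\mid t)+\sigma^{-1}\E[\pi Z_2;\ I_2,\ m_1>m_2\mid t]\quad\text{a.e.}
\]
Revenue is the winner's expected value less $X$ and $2\int_0^1V$, and $\int_0^1V\ge\int_0^1(1-t)V'(t)\,dt$. If $\tau_w$ and $\tau_l$ are the types of the winner and the loser, then
\[
\E[2\tau_w+b\tau_l-1]=\SP-\frac{2-b}{1-b}L.
\]
Therefore
\[
\FP-\SP\le-\frac{2-b}{1-b}L-X-\frac2\sigma\E[(1-t)\pi Z_2;\ I_2,\ m_1>m_2].
\]
By the convergence in part (1) and $\E Z=0$,
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}k(\FP-\SP)\le-(2-b)D(\sigma)-\int_0^1J_\sigma^2+H(\sigma),
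\end{equation}
where
\[
H(\sigma)=-\frac2\sigma\,\E\left[(1-t)Z\int_t^{\min\{Y,1\}}\bigl((1-c)t+bu\bigr)J_\sigma(u)\,du\right].
\]

As $\sigma\to\infty$, $\sigma(Y-t)\to-cZt^2/2$ uniformly in $t$. For $\sigma\ge1$, it is bounded in absolute value by $(1+|Z|)e^{|Z|}$. Substituting $t=u-z/\sigma$ in the definition of $J_\sigma$ shows that $\sigma^2J_\sigma$ is uniformly bounded and tends to $c^2u^4/8$, locally uniformly on $(0,1)$. Dominated convergence now gives
\[
\sigma^4D(\sigma)\to\frac{c^4}{32}\int_0^1t^8dt=\frac{c^4}{288},\qquad
\sigma^4\int_0^1J_\sigma^2\to\frac{c^4}{576},\qquad
\sigma^4H(\sigma)\to\frac{c^4}8\int_0^1(1-t)t^7dt=\frac{c^4}{576}.
\]
Thus $\sigma^4$ times the right side of \eqref{eq:limsup} tends to $-(2-b)c^4/288$, which proves part (2).
\end{proof}

The reversal therefore cannot be extended to all noise levels. With the same values, types, and cost function, changing the precision of the signal can reverse the ranking in every symmetric equilibrium.

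\section{Conclusion}

In the two-bidder Gaussian auction, expensive information has a small effect on efficiency and can have a disproportionately large effect on revenue. With precise signals, the allocative loss is of exact order $1/k$. The first-price revenue advantage is larger by the factor $\log\min\{k,1/\sigma\}$, and no noise level does better than the factor $\log k$. The advantage comes from uninformed bidders who protect themselves against informed rivals with little to gain from winning.

These results concern two bidders and symmetric equilibria. The equilibria we construct may be mixed, so existence in pure strategies remains open. The revenue comparisons are asymptotic, and we have not computed the values of $k$ and $\sigma$ at which the ranking changes.

\end{document}
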